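# UNMIXING THROUGH AN UNKNOWN MONOTONE NONLINEARITY: THE OPTIMAL ERROR DECAYS QUADRATICALLY

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We study the separation of two sparse signals from $m$ Gaussian measurements of their sum that have passed through an *unknown* monotone nonlinearity, such as a sigmoid, a ReLU or a clipper. Let $r$ be the total sparsity, $n$ the number of atoms, $d=r\log(en/r)$, and $\sigma$ the noise level before the nonlinearity. Existing unknown-link guarantees have error $\sqrt{d/m}$ even without noise, and one-bit methods reach about $d/m$. We prove that the minimax error is, up to constant factors,
$$\frac d{m^2}+\frac{\sqrt{d\sigma}}m+\sigma\sqrt{\frac dm}.$$
A greedy algorithm, *Ordinal Matching Pursuit* (OrdinalMP), attains it in $O(\log m)$ iterations without knowing the nonlinearity or $\sigma$. In the noiseless case a linear program has quadratic decay, up to a logarithm, for all signals and links at once. For strictly increasing links, it needs asymptotically no more measurements than basis pursuit needs from linear observations.

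***Index Terms***— Unmixing, unknown link function, isotonic regression, minimax rate, compressed sensing

## 1. INTRODUCTION

Two signals can be separated from their sum when each is sparse in its own dictionary and the dictionaries are incoherent. Tran, Rangamani, Chin and Tran [1], following Soltani and Hegde [2], studied this *unmixing* problem when the sum is compressed and then distorted by a nonlinear link $h$. Their iterative algorithms evaluate $h$ at every step, so the sensor must be calibrated. We determine how much is lost when it is not.

The observations are
$$y=h\big(A(u^*+v^*)+\sigma\boldsymbol e\big),\qquad 0\le\sigma\le1, \tag{1}$$
where $A\in\mathbb R^{m\times N}$ and $\boldsymbol e\in\mathbb R^m$ have independent standard Gaussian entries and $h$ acts entrywise. The link belongs to the class $\mathcal H_I$ of nondecreasing functions that are strictly increasing on a bounded open interval $I$. It may have jumps and flat parts. Neither $h$ nor $I$ is given to the algorithm.

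Since $h$ can absorb a scale factor, we normalize $x=u^*+v^*$ to unit length. The noise is placed inside $h$ because an unknown link may be arbitrarily flat, so that noise added afterwards could hide the signal completely.

The components are sparse in known orthonormal bases $\Phi,\Psi$. Put $D=[\Phi\ \Psi]$ and $n=2N$. Then $x=Dz^*$, where $z^*$ stacks the two coefficient vectors and has at most $r$ nonzero entries. Define
$$d=r\log\frac{en}r,\qquad \varepsilon_*=\frac d{m^2}+\frac{\sqrt{d\sigma}}m+\sigma\sqrt{\frac dm}. \tag{2}$$

**Our contributions:**

- For $m\ge Cd$, OrdinalMP converges linearly to error $O(\varepsilon_*)$ in both components (Theorems 1 and 2).
- No estimator does better, even for smooth, strictly increasing links. No sensing matrix at all allows worst-case error below order $r/m^2$ (Theorem 3).
- Without noise, a linear program has error $O(r\log(mn)/m^2)$ uniformly over signals and links. For strictly increasing links it has error $O(1/m)$ immediately above the phase transition of the linear problem (Theorem 4).

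The last term of (2) is the usual rate for linear observations. Thus ignorance of the link costs only a constant factor exactly when $\sigma\gtrsim1/m$. Without noise, $m$ uncalibrated measurements give the accuracy of about $m^2$ one-bit measurements.

**Related Work:** For an unknown link, the generalized Lasso [3] has error of order $\sqrt{d/m}$. So does the OneShot unmixing method [2], up to an additional incoherence term. Nonlinear unmixing with non-convex penalties is studied in [4]. One-bit compressed sensing attains $r/m$ up to logarithms [5], [6], [7], and exact recovery is possible for a *known* ReLU [7]. In statistics, (1) is a transformation model, for which rank estimators converge as $m^{-1/2}$ at fixed dimension and noise level [8].

The closest precedent for our rate is due to Nguyen, Goyal and Varshney [9]. They encoded a dense vector by the ordering of $m$ frame coefficients, and observed squared error of order $m^{-4}$ in simulations. For Gaussian frames, the single-basis case $r=N$ of our theorems proves this decay with high probability, using a different decoder, and gives its sharp dependence on dimension.

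Fitting a monotone transformation of the response goes back to Kruskal [10], and isotonic steps also drive the Isotron [11]. Our select, refit and prune scheme is that of CoSaMP and GraSP [12], [13]. The linear program is modeled on the one-bit program of [14]. Other borrowed tools are credited where they are used.

**Notation:** $\|\cdot\|$ is the Euclidean norm, $z_S$ is the restriction of $z$ to $S$, and $H_r$ keeps the $r$ entries of largest magnitude. The letters $\zeta,\zeta'$ denote standard Gaussian vectors, and $\omega(W)=\mathbb E\sup_{w\in W}\langle\zeta,w\rangle$ is the Gaussian width. Positive constants $c,C,C_1,\dots$ depend at most on $I$, and $c,C$ may change between occurrences.

## 2. THE ORDINALMP ALGORITHM

We use the sparse form of incoherence from [2].

**Definition 1.** The coherence $\mu_k$ is the supremum of $|\langle\Phi a,\Psi a'\rangle|$ over unit vectors $a,a'$ with $\|a\|_0+\|a'\|_0\le k$.

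All our upper bounds assume $\mu_{4r}\le\eta:=10^{-3}$. This implies
$$|\langle Dz,Dz'\rangle-\langle z,z'\rangle|\le\eta\|z\|\|z'\|\quad\text{if }|\operatorname{supp}z\cup\operatorname{supp}z'|\le4r. \tag{3}$$
In particular, $(1-\eta)\|z\|\le\|Dz\|\le(1+\eta)\|z\|$ for $4r$-sparse $z$. Everything below also holds for a single basis, $D=\Phi$ and $n=N$, where (3) is trivial.

The algorithm uses $y$ only through its ordering. Define the closed convex cone
$$\mathcal C=\{\theta\in\mathbb R^m:\ \theta_i\le\theta_j\text{ whenever }y_i<y_j\}.$$
Let $\Pi$ be the projection onto $\mathcal C$, and let $F(\theta)=\|\theta-\Pi\theta\|$. To fix the scale of an estimate we use the centered ranks
$$q_j=\frac1m\sum_i\operatorname{sign}(y_j-y_i),\qquad b=\frac1mD^TA^Tq.$$
We seek an $r$-sparse minimizer of the scale-invariant loss
$$f(z)=\frac{F(ADz)}{\langle b,z\rangle},\qquad\langle b,z\rangle>0. \tag{4}$$

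---

**Algorithm 1** Ordinal Matching Pursuit (OrdinalMP)

**Input:** $y$, $A$, $\Phi$, $\Psi$, sparsity $r$.

**Initialization:** $z^0=H_r(b)$.

**For** $t=0,1,2,\dots$

1. Set $\rho=ADz^t-\Pi(ADz^t)$ and $g=D^TA^T\rho-\dfrac{\|\rho\|^2}{\langle b,z^t\rangle}\,b$.
2. Let $\Lambda$ index the $2r$ largest entries of $|g|$ (all entries if $2r>n$). Set $\Omega=\Lambda\cup\operatorname{supp}z^t$.
3. Let $\tilde z$ minimize $F(ADz)$ subject to $\operatorname{supp}z\subset\Omega$ and $\langle b,z\rangle=1$.
4. Set $z^{t+1}=H_r(\tilde z)$.

**Output:** the components $u^t,v^t$ with coefficient vector $z^t/\|Dz^t\|$.

---

**Remark.** Step 1 replaces the residual $h(ADz^t)-y$ of [1] by the residual of an isotonic regression. Step 3 minimizes $\|ADz-\theta\|^2$ over $z$ and $\theta\in\mathcal C$. This is a convex quadratic program, so its minimum is attained whenever it is feasible. There is no step size.

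## 3. THEORETICAL ANALYSIS OF ORDINALMP

Let $\operatorname{err}(z)=\min_{\beta\ge0}\|x-\beta Dz\|$. This is the sine of the angle between $Dz$ and $x$ when that angle is acute, and is $1$ otherwise.

Restricted strong convexity is unavailable here, since the noiseless loss vanishes in a neighborhood of $z^*$. We show instead that the loss orders sparse vectors by their error.

**Definition 2 (Restricted ordering).** The loss has the *$\varepsilon$-ordering property* if there is $\kappa>0$ such that, for all $4r$-sparse $z,z'$:

(i) $|\kappa^{-1}\langle b,z\rangle-\langle x,Dz\rangle|\le\eta\|Dz\|$;

(ii) if $\langle b,z\rangle>0$, $\operatorname{err}(z)\ge\varepsilon$ and $\operatorname{err}(z')\le(1-\eta)\min\{\operatorname{err}(z),\frac12\}$, then $f(z')<f(z)$.

By (i), $\langle b,z'\rangle>0$ whenever $\operatorname{err}(z')\le\frac12$. Hence $f(z')$ is defined in (ii).

**Theorem 1 (Convergence of Algorithm 1).** *If the loss has the $\varepsilon$-ordering property with $0<\varepsilon\le1/20$, then Algorithm 1 is well defined, and for every $t\ge0$,*
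$$\|u^t-u^*\|+\|v^t-v^*\|\le3^{-t}+9\varepsilon .$$

**Theorem 2 (Sample complexity).** *Fix $z^*$, $\sigma$ and $h\in\mathcal H_I$. If $m\ge Cd$, then with probability at least $1-e^{-d}$ the loss has the $\varepsilon$-ordering property with $\varepsilon=2C_1\varepsilon_*\le1/20$.*

Together these give error $O(\varepsilon_*)$ after $O(\log m)$ iterations.

The proof of Theorem 2 needs three lemmas. The first is Schechtman's argument [15], which applies to any Lipschitz function.

**Lemma 1 (Concentration).** *Let $G$ be a standard Gaussian matrix with $m$ rows, $W$ a set of unit vectors, and $\varphi:\mathbb R^m\to\mathbb R$ a 1-Lipschitz function. For $\lambda\ge C\omega(W)$,*
$$\mathbb P\Big(\sup_{w\in W}|\varphi(Gw)-\mathbb E\varphi(\zeta)|>\lambda\Big)\le4e^{-c\lambda^2}.$$

*Proof.* For unit $w,w'$, the vectors $U=G(w+w')/2$ and $V=G(w-w')/2$ are independent. Given $U$, the function $\varphi(U+V)-\varphi(U-V)$ is odd and 2-Lipschitz in $V$. Hence $\varphi(Gw)-\varphi(Gw')$ is sub-Gaussian with parameter $C\|w-w'\|$.

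By generic chaining and the majorizing measure theorem [16, §§8.5–8.6], a process with such increments has oscillation at most $C(\omega(W)+a)$ with probability at least $1-2e^{-a^2}$. Gaussian concentration at one point of $W$ completes the proof. ∎

Write $\xi=Ax$ and $s=\xi+\sigma\boldsymbol e$. Divide $I$ into five equal intervals $I_1,\dots,I_5$, from left to right. Call $(i,j)$ a *consecutive pair* if $y_i<y_j$ and no other observation lies in $[y_i,y_j]$.

**Lemma 2 (Near collisions).** *Let $0<\tau\le1$ and $M=\min\{m,(\tau+\sigma)m^2\}$. With probability at least $1-Ce^{-cM}$ over $(\xi,\boldsymbol e)$, the following hold.*

*(a) Each of $I_2,I_4$ contains at least $cm$ of the $s_j$. Also $\langle q,\xi\rangle\ge cm$ and $\|\xi\|\le2\sqrt m$.*

*(b) There are at least $cM$ disjoint consecutive pairs with $s_i,s_j\in I_3$ and $\xi_j-\xi_i\le\tau$. If $\sigma=0$ and $\tau\le1/(2m)$, we may also require $\xi_j-\xi_i\ge\tau/2$.*

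*(c) $F(\xi)\le C\sigma\sqrt M$.*

*Proof.* We may assume that $M$ exceeds a large constant. The $s_j$ are independent, with density between $c$ and $1/2$ on $I$. Gaussian conditioning gives
$$\xi=s'+\bar\sigma\zeta,\qquad s'=\frac s{1+\sigma^2},\qquad\bar\sigma=\frac\sigma{\sqrt{1+\sigma^2}},$$
with $\zeta$ independent of $s$. Both $q$ and $\mathcal C$ are functions of $s$.

(a) The counts and the norm bound are standard tail estimates. By monotonicity of $h$,
$$\langle q,s\rangle=\frac1m\sum_{i<j:\ y_i\ne y_j}|s_i-s_j|. \tag{5}$$
The pairs with one point in $I_2$ and one in $I_4$ contribute at least $cm$. Given $s$, the term $\langle q,\zeta\rangle$ is centered Gaussian with variance at most $m$. This proves (a).

(b) Place $\lfloor m|I_3|\rfloor$ disjoint bins of length $1/m$ in $I_3$. Each contains exactly two of the $s_j$ with probability at least $c$. Moving one sample changes the number of such bins by at most two. By the bounded differences inequality, there are at least $cm$ of them with probability at least $1-e^{-cm}$. Each gives a consecutive pair, because $h$ is strictly increasing on $I$.

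Given the assignment of samples to bins, these pairs are independent. Each satisfies
$$s_j-s_i\le\tau+\sigma\quad\text{and}\quad\zeta_j-\zeta_i\le-\sqrt2$$
with probability at least $c\min\{1,(\tau+\sigma)m\}$. Since $\sqrt2\,\bar\sigma\ge\sigma$, these inequalities imply $\xi_j-\xi_i\le\tau$. Chernoff's bound gives the first claim. For the second, use the event $\tau/2\le s_j-s_i\le\tau$, which has probability at least $c\tau m$.

(c) Since $s\in\mathcal C$, we have $F(\xi)\le\sigma\|\boldsymbol e\|$. This settles the cases $\sigma=0$ and $\sigma\ge1/m$. In the remaining case, $\sigma m^2\le M$.

Let $\delta_j=\min_{i\ne j}|s'_i-s'_j|$. The vector with entries $s'_j+\bar\sigma\zeta_j\mathbf 1\{\bar\sigma|\zeta_j|\le\delta_j/2\}$ lies in $\mathcal C$. Therefore
$$\mathbb E[F(\xi)^2\mid s]\le C\sigma^2\sum_je^{-\delta_j/\sigma}\le C\sigma^2\sum_{j\ge2}Y_j,\qquad Y_j=\max_{i<j}e^{-|s'_j-s'_i|/\sigma}.$$
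For the last inequality, each spacing of the sorted sample serves as $\delta_j$ at most twice. We charge it to its endpoint of larger index, and each index is charged for at most two spacings.

Now $0\le Y_j\le1$ and $\mathbb E[Y_j\mid s_1,\dots,s_{j-1}]\le2\sigma m$. Thus $\mathbb E\exp(\sum Y_j)\le e^{4M}$, and $\sum Y_j\le5M$ with probability at least $1-e^{-M}$. Given $s$, the quantity $F(\xi)$ is $\sigma$-Lipschitz in $\zeta$. Gaussian concentration proves (c). ∎

For fixed $(\xi,\boldsymbol e)$ and a fresh Gaussian vector $\zeta$, define
$$F_0=F(\xi),\qquad\chi(\tau)=\frac{\mathbb E_\zeta F(\xi+\tau\zeta)-F_0}{\tau}.$$
Since $F$ is convex, $\chi$ is continuous and nondecreasing on $(0,\infty)$.

**Lemma 3 (Growth of the loss).** *On the event of Lemma 2, if $M\ge C$, then*
$$\chi(\tau)\ge c\sqrt M\,\min\{1,\tau/\sigma\},$$
*where $\tau/0=\infty$.*

*Proof.* We use the divergence of the isotonic residual, as in [17]. The map $R=\mathrm{id}-\Pi$ is the gradient of the convex function $F^2/2$ and is 1-Lipschitz. Its Jacobian $R'$ is therefore positive semidefinite almost everywhere.

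Let $(i,j)$ be consecutive, let $\theta_i>\theta_j$, and put $\bar\theta=\Pi\theta$. We claim that $\bar\theta_i=\bar\theta_j$. Otherwise $\bar\theta_i<\bar\theta_j$, and one can slightly raise $\bar\theta_i$ or slightly lower $\bar\theta_j$ without leaving $\mathcal C$. Optimality then forces $\theta_i\le\bar\theta_i<\bar\theta_j\le\theta_j$, a contradiction.

Let $a_{ij}$ be the unit vector with entries $1/\sqrt2$ and $-1/\sqrt2$ at $i$ and $j$. The claim shows that $a_{ij}^TR'a_{ij}=1$ almost everywhere on the open set $\{\theta_i>\theta_j\}$. Disjoint pairs give orthogonal vectors. So $\operatorname{div}R(\theta)$ is at least the number of pairs from Lemma 2(b) that $\theta$ reverses.

For $a\in[\tau/2,\tau]$, the vector $\xi+a\zeta$ reverses each such pair with probability at least $c$. Gaussian integration by parts gives
$$\frac{\mathrm d}{\mathrm da}\,\mathbb EF(\xi+a\zeta)^2=2a\,\mathbb E\operatorname{div}R(\xi+a\zeta)\ge caM .$$
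The derivative is nonnegative for smaller $a$. By the Gaussian Poincaré inequality, $F(\xi+\tau\zeta)$ has variance at most $\tau^2$. Hence, for $M\ge C$,
$$\big(\mathbb EF(\xi+\tau\zeta)\big)^2\ge F_0^2+B^2,\qquad B=c\tau\sqrt M.$$
Finally, $\sqrt{F_0^2+B^2}-F_0\ge\frac13\min\{B,B^2/F_0\}$, and Lemma 2(c) bounds $F_0$. ∎

**Proof of Theorem 2.** Set $\tau_0=C_1\varepsilon_*$. We first choose $C_1$ large, and then choose the constant in $m\ge Cd$ large in terms of $C_1$. In particular $2\tau_0\le1/20$.

Apply Lemma 2 with $\tau=\tau_0$. By (2), $M\ge C_1d$, and for $\sigma>0$,
$$M\tau_0^2/\sigma^2\ge\min\{m\tau_0^2/\sigma^2,\ m^2\tau_0^2/\sigma\}\ge C_1^2d .$$
Condition on $(\xi,\boldsymbol e)$ in the event of that lemma. Then $\kappa:=\langle q,\xi\rangle/m\ge c$ and $F_0\le2\sqrt m$. Lemma 3 gives
$$\chi(\tau_0)\ge c\sqrt{C_1d}. \tag{6}$$

On $x^\perp$, the matrix $A$ is still standard Gaussian. Let $P$ be the projector onto $x^\perp$, and let $W$ be the set of unit vectors of the form $PDz$ with $\|z\|_0\le8r$. Then $\omega(W)\le C\sqrt d$. For $w\in W$ put
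$$\gamma(w)=\frac{\langle q,Aw\rangle}{\kappa m},\qquad X_\tau(w)=\frac{F(\xi+\tau Aw)-F_0}\tau .$$
Let $\eta'=\eta/20$. By Lemma 1, with probability at least $1-e^{-d}/3$ we have $|\gamma|\le C\sqrt{d/m}$ on $W$, with $C$ independent of $C_1$. Our choice of constants then gives
$$|\gamma(w)|\le\eta',\qquad F_0|\gamma(w)|\le\eta'\chi(\tau_0). \tag{7}$$
The first inequality proves property (i).

Next choose $\tau_0<\tau_1<\dots<\tau_J=1$ with $\chi(\tau_j)=(1+\eta')^j\chi(\tau_0)$ for $j<J$ and $\chi(\tau_J)\le(1+\eta')\chi(\tau_{J-1})$. Apply Lemma 1 to $X_{\tau_j}$ with $\lambda=\eta'\chi(\tau_j)$. By (6), the failure probabilities sum to at most $e^{-d}/3$.

Convexity makes $X_\tau(w)$ nondecreasing in $\tau$. We can therefore interpolate between the grid points and obtain
$$|X_\tau(w)-\chi(\tau)|\le3\eta'\chi(\tau)\qquad(w\in W,\ \tau_0\le\tau\le1). \tag{8}$$

Let $z$ be $8r$-sparse with $\operatorname{err}(z)\le\frac12$. Then $Dz$ is a positive multiple of $x+\tau w$, where $w\in W$ and $\tau\le1$ is the tangent of the angle to $x$. By homogeneity,
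$$\kappa f(z)-F_0=\tau\,\frac{X_\tau(w)-F_0\gamma(w)}{1+\tau\gamma(w)},$$
with value zero if $\tau=0$. For $\tau\ge\tau_0$, (7) and (8) place this quantity between $(1-\eta/2)\tau\chi(\tau)$ and $(1+\eta/2)\tau\chi(\tau)$. For $\tau<\tau_0$, monotonicity bounds it above by $(1+\eta/2)\tau_0\chi(\tau_0)$.

Suppose $z,z'$ are $8r$-sparse, $2\tau_0\le\operatorname{err}(z)\le\frac12$ and $\operatorname{err}(z')\le(1-\eta)\operatorname{err}(z)$. Their tangents satisfy $\max\{\tau',\tau_0\}\le(1-\eta)\tau$. Since $(1+\eta/2)(1-\eta)<1-\eta/2$, it follows that $f(z')<f(z)$.

It remains to prove (ii) when $\operatorname{err}(z)>\frac12$. On the segment from $z'$ to $z$, the form $\langle b,\cdot\rangle$ is positive, so $\operatorname{err}$ is continuous there. The segment thus contains an $8r$-sparse $z''$ with $\operatorname{err}(z'')=\frac12$. If $f(z)\le f(z')$, convexity of the numerator of (4) gives $f(z'')\le f(z')$. This contradicts the previous paragraph.

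The event of Lemma 2 fails with probability at most $e^{-d}/3$, so the total failure probability is at most $e^{-d}$. ∎

Theorem 1 rests on two deterministic lemmas. In both we assume its hypothesis and that $E:=\operatorname{err}(z^t)\le\frac12$. Then $\langle b,z^t\rangle>0$, so Step 1 is defined and Step 3 is feasible.

**Lemma 4 (Update step).** *If $\|Dz^*_{\Omega^c}\|\le E'$ and $\varepsilon\le E'\le\frac14$, then $\operatorname{err}(z^{t+1})\le2.01E'$.*

*Proof.* We have $\operatorname{err}(z^*_\Omega)\le E'$. If $\operatorname{err}(\tilde z)\ge E'/(1-\eta)$, property (ii) gives $f(z^*_\Omega)<f(\tilde z)$, contradicting Step 3. Hence, by (3), some $\beta\ge0$ satisfies $\|\beta\tilde z-z^*\|\le E'/(1-\eta)^2$. Applying $H_r$ at most doubles the distance to the $r$-sparse vector $z^*$. Thus $\operatorname{err}(z^{t+1})\le2(1+\eta)E'/(1-\eta)^2\le2.01E'$. ∎

**Lemma 5 (Selection step).** $\|Dz^*_{\Omega^c}\|\le\max\{0.16E,\ 1.01\varepsilon\}$.

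*Proof.* Choose $\beta\ge0$ so that $\Delta=z^*-\beta z^t$ has $\|D\Delta\|=E$. Since $z^*_{\Omega^c}=\Delta_{\Omega^c}$, the case $E<\varepsilon$ follows from (3). Assume $E\ge\varepsilon$.

The residual $\rho$ lies in the polar cone of $\mathcal C$, and $\langle\rho,ADz^t\rangle=\|\rho\|^2$. Consequently $\langle g,z^t\rangle=0$, and whenever $\langle b,z'\rangle>0$,
$$\langle g,z'\rangle\le\|\rho\|\,\langle b,z'\rangle\,\big(f(z')-f(z^t)\big).$$
By (ii), $f(z^t)>f(z^*)\ge0$, so $\rho\ne0$. Property (ii) now gives $\langle g,z'\rangle<0$ for every $4r$-sparse $z'$ with $\operatorname{err}(z')\le(1-\eta)E$.

Let $S=\Omega\cup\operatorname{supp}z^*$, which has at most $4r$ elements. Taking $z'=z^*$ shows that $g_S\ne0$. Put $\hat g=g_S/\|g_S\|$ and $\hat\Delta=\Delta/\|\Delta\|$, and take
$$z'=z^*+(1-3\eta)\|\Delta\|\,\hat g .$$
By (3), $\operatorname{err}(z')\le(1-\eta)E$. Since $\langle g,z^*\rangle=\langle g,\Delta\rangle$, we obtain $\langle\hat g,\hat\Delta\rangle<-(1-3\eta)$. Therefore $\|\hat g+\hat\Delta\|\le\sqrt{6\eta}$.

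The vector $\hat\Delta$ is $2r$-sparse, and $\hat g_\Lambda$ is a best $2r$-term approximation of $\hat g$. Hence $\|\hat g_{\Lambda^c}\|\le\sqrt{6\eta}$ and $\|\hat\Delta_{\Lambda^c}\|\le2\sqrt{6\eta}$. By (3),
$$\|Dz^*_{\Omega^c}\|\le2\sqrt{6\eta}\,\frac{1+\eta}{1-\eta}\,E\le0.16E .\qquad∎$$

**Proof of Theorem 1.** Let $S=\operatorname{supp}z^*\cup\operatorname{supp}z^0$. Testing (i) and (3) on unit vectors supported on $S$ gives $\|b_S/\kappa-z^*\|\le3\eta$. Hence $\|z^0/\kappa-z^*\|\le6\eta$ and $\operatorname{err}(z^0)\le7\eta$. Lemmas 4 and 5 give, inductively,
$$\operatorname{err}(z^{t+1})\le\max\{\operatorname{err}(z^t)/3,\ 3\varepsilon\}\le\tfrac12 .$$
The normalized mixture is within $\sqrt2\operatorname{err}(z^t)$ of $x$. By (3), the two component errors sum to at most $3\operatorname{err}(z^t)$, and the theorem follows. ∎

## 4. OPTIMALITY RESULTS

We first show that none of the three terms in (2) can be improved.

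**Theorem 3 (Lower bounds).** *Let $3\le r\le N$ and $m\ge d$. There is an absolute constant $c>0$ with the following properties.*

*(a) For every $\sigma\in[0,1]$ and every estimator $\hat u(A,y)$, there are an $r$-sparse unit signal $u^*$, with $v^*=0$, and a smooth, strictly increasing $h$ such that $\|\hat u-u^*\|\ge c\varepsilon_*$ with probability at least $1/2$.*

*(b) Let $\sigma=0$ and let $A$ be any fixed $m\times N$ matrix. Every decoder has error at least $cr/m^2$ for some such signal and some strictly increasing $h$.*

*Proof of (a).* We first treat estimators that see only $A$ and the ordering $\pi$ of the entries of $s$.

Let $\phi_1,\dots,\phi_N$ be the columns of $\Phi$. Standard Varshamov–Gilbert and sphere packings give a set $W$ of unit vectors, each a combination of at most $r-1$ of $\phi_2,\dots,\phi_N$, with pairwise distances at least $1/4$ and $\log|W|\ge\max\{cd,\log16\}$. Draw $w$ uniformly from $W$ and set
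$$u^*=\frac{\phi_1+\epsilon w}{\sqrt{1+\epsilon^2}},\qquad\epsilon=c_1\varepsilon_*\le1 .$$
Then $\pi$ is the ordering of $\xi^0+\epsilon V+\sigma'\boldsymbol e$, where $\xi^0=A\phi_1$, $V=Aw$ and $\sigma'=\sigma\sqrt{1+\epsilon^2}$. The vectors $\xi^0,V,\boldsymbol e$ are independent and standard Gaussian. Writing $\mathsf H$ for entropy and $\mathsf I$ for mutual information,
$$\mathsf I(w;A,\pi)=\mathsf H(\pi\mid A)-\mathsf H(\pi\mid A,w)\le\mathsf I(V;\pi\mid\xi^0).$$
By data processing, the right side is at most $m\epsilon^2/(2\sigma^2)$.

For a second bound, put $\tau^2=\epsilon^2+\sigma'^2$ and $\zeta=(\epsilon V+\sigma'\boldsymbol e)/\tau$. Then $V=\varrho\zeta+\sqrt{1-\varrho^2}\,\zeta'$, where $\varrho=\epsilon/\tau$ and $\zeta'$ is independent of $(\xi^0,\zeta)$. This Ornstein–Uhlenbeck step contracts relative entropy with respect to the standard Gaussian by the factor $\varrho^2$ [18, Ch. 5]. Apply the contraction to the law of $\zeta$ given $(\xi^0,\pi)$, and average:
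$$\mathsf I(V;\pi\mid\xi^0)\le\varrho^2\,\mathsf I(\zeta;\pi\mid\xi^0)\le\varrho^2\,\mathsf H(\pi\mid\xi^0).$$

The ordering is determined by $\binom m2$ comparisons. Given $\xi^0$, the comparison of $i$ and $j$ has entropy at most $C\exp(-c(\xi_i^0-\xi_j^0)^2/\tau^2)$, whose mean is at most $C\tau$. Thus $\mathsf H(\pi\mid\xi^0)\le Cm^2\tau$. Since $\tau\ge\max\{\epsilon,\sigma\}$,
$$\mathsf I(w;A,\pi)\le C\min\Big\{m^2\epsilon,\ \frac{m^2\epsilon^2}\sigma,\ \frac{m\epsilon^2}{\sigma^2}\Big\}.$$

Whichever term of (2) is largest, the corresponding entry of this minimum is at most $Cc_1d$. For small $c_1$ the information is therefore at most $\frac18\log|W|$. The candidate signals are $\epsilon/6$ apart. Call an estimate *successful* if its error is below $\epsilon/12$. By Fano's inequality, every estimator based on $(A,\pi)$, even a randomized one, succeeds with probability at most $3/8$.

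We now construct a link for which the values of $y$ give a fixed estimator $\hat u$ almost no further advantage. The method is the Ramsey reduction to comparison algorithms [19].

Partition $\mathbb R$ into $L$ intervals of equal $N(0,1+\sigma^2)$ probability, numbered from left to right. Let $O$ be the set of intervals occupied by the $s_j$. Take $L$ so large that $|O|=m$ with probability at least $0.99$.

For a set of integers $K=\{k_1<\dots<k_m\}$, define an estimator $\hat u_K$ based on $(A,\pi)$. It assigns the value $k_l+U_l$ to the sample of rank $l$, with $U_l$ independent and uniform on $[0,\frac12]$, and then applies $\hat u$. Color $K$ by the finite list
$$\Big(\big\lfloor100\,\mathbb P(\hat u_K\text{ succeeds}\mid O=o)\big\rfloor\Big)_{|o|=m}.$$
By Ramsey's theorem there are integers $n_1<\dots<n_L$ all of whose $m$-subsets have the same color.

Let $h_0$ equal $n_l+U_l$ on the $l$-th interval, again with independent uniform $U_l$. Given $O=o$ with $|o|=m$, running $\hat u$ on $h_0(s)$ has the same success probability as $\hat u_K$ with $K=\{n_l:l\in o\}$. Replacing this $K$ by one fixed $m$-subset of $\{n_1,\dots,n_L\}$ changes each conditional probability by at most $0.01$. So $\hat u$ succeeds with probability at most $3/8+0.02$.

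Finally, let $h$ be $h_0$ mollified at scale $\delta$, plus $\delta\arctan$. This link is smooth and strictly increasing. Mollification affects only samples within $\delta$ of an interval boundary. When $|O|=m$, the added term shifts $m$ independent uniform variables by $O(\delta)$, which changes their law by $O(m\delta)$ in total variation. For small $\delta$, the average success probability is below $1/2$. Some realization of $(w,h)$ therefore proves (a).

*Proof of (b).* We count cells, as is done for one-bit measurements in [5]. Work in the span of $\phi_1,\dots,\phi_r$. The nontrivial hyperplanes $(Ax)_i=(Ax)_j$ cut its unit sphere into at most $2(em^2/(r-1))^{r-1}$ open cells. A subset of the sphere of diameter $\delta\le1$ has normalized measure at most $\delta^{r-1}/2$. So some cell has diameter at least $(r-1)/(em^2)$.

For $x,x'$ in this cell, $Ax$ and $Ax'$ have the same ordering and the same ties. Hence $Ax=h(Ax')$ for a strictly increasing $h$, and no decoder can distinguish the two signals. ∎

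We next consider the noiseless case and the linear program
$$\min_z\|z\|_1\quad\text{subject to}\quad ADz\in\mathcal C,\quad\langle q,ADz\rangle=m, \tag{9}$$
which does not use $r$. For any solution $\hat z$, let $\hat u,\hat v$ be the components with coefficient vector $\hat z/\|D\hat z\|$.

Let $\mathcal D$ be the descent cone of $\|\cdot\|_1$ at $z^*$, and let $T_*$ be the set of unit vectors in $D\mathcal D$. Basis pursuit from the *linear* data $Ax$ has its phase transition at $m\approx\omega(T_*)^2$ [20].

**Theorem 4 (Uniform recovery and the linear threshold).** *Let $\sigma=0$.*

*(a) Put $p=r\log(mn)$ and suppose $m\ge Cp$. With probability at least $1-e^{-p}$, simultaneously for all $r$-sparse $z^*$ with $\|Dz^*\|=1$ and all $h\in\mathcal H_I$,*
$$\|\hat u-u^*\|+\|\hat v-v^*\|\le Cp/m^2 .$$

*(b) Fix $z^*$ and a strictly increasing $h$. In (9), take $q_j$ to be the standard normal quantile of order $\operatorname{rank}(y_j)/(m+1)$. For each $\vartheta>0$, if $m\ge(1+\vartheta)\omega(T_*)^2$, then*
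$$\|\hat u-u^*\|+\|\hat v-v^*\|\le C_\vartheta/m$$
*with probability tending to one as $m\to\infty$, uniformly in $D$, $z^*$ and $h$.*

*Proof.* If $\langle q,Ax\rangle>0$, some multiple $\lambda z^*$ with $\lambda>0$ is feasible. Then $z=\hat z/\lambda-z^*$ belongs to $\mathcal D$, and so $\|z\|_1\le2\sqrt r\|z\|$.

Any vector satisfying this inequality splits, in order of decreasing magnitude, into $r$-sparse blocks whose norms sum to at most $3\|z\|$. By (3), $\|Dz\|\ge0.99\|z\|$. The same splitting shows that the set $T$ of all such $Dz/\|Dz\|$ has $\omega(T)\le C\sqrt d$. We may thus write
$$D\hat z/\lambda=x+\ell\Delta,\qquad\ell\ge0,\quad\Delta\in T_*\subset T,$$
where $\langle q,A\Delta\rangle=0$ unless $\ell=0$. The component errors are $O(\ell)$ when $\ell\le\frac12$. It therefore suffices to bound $\ell$, and we assume $\ell>0$.

(a) Put $\tau=C_2p/m^2\le1/(2m)$, with $C_2$ large. The unit $r$-sparse mixtures have an $(mn)^{-3}$-net of size at most $e^{6p}$. Except with probability $e^{-m/2}$, we have $\|A\|\le\sqrt N+2\sqrt m$. Every $x$ then has a net point $x_0$ with $\|A(x-x_0)\|\le\tau/8$.

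Each event used below depends only on $A$ and $x_0$, and fails with probability at most $Ce^{-cC_2p}$. A union bound makes all of them hold at every net point.

Apply Lemma 2 to $\xi=Ax_0$ with the identity link. It gives $J\ge cC_2p$ disjoint pairs in $I_3$ with $\tau/2\le\xi_j-\xi_i\le\tau$. For every $x$ attached to $x_0$ and every $h\in\mathcal H_I$, these pairs satisfy $y_i<y_j$. The counts in $I_2,I_4$, together with (5), also show that $\langle q,Ax\rangle$ and $\langle q,\xi\rangle$ are at least $\kappa_0m$, for a constant $\kappa_0\in(0,1]$.

Let $P$ project onto $x_0^\perp$, and put $\nu_0=\kappa_0/10$. For a set $V$ of radius $\nu_0$, Chevet's inequality gives $\mathbb E\sup_{w\in V}\|Aw\|\le\nu_0\sqrt m+\omega(V)$ [16, §8.7]. By Gaussian concentration, $\|Aw\|\le3\nu_0\sqrt m$ for all $w\in PT$ with $\|w\|\le\nu_0$.

Write $\Delta=\beta x_0+\nu w$, with $\nu\ge0$ and $w$ a unit vector orthogonal to $x_0$. If $\nu\le\nu_0$, then $|\langle q,A\Delta\rangle|\ge0.9\kappa_0m-3\nu_0m>0$, which is impossible. Hence $w$ belongs to
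$$W=\{P\Delta'/\|P\Delta'\|:\ \Delta'\in T,\ \|P\Delta'\|>\nu_0\},\qquad\omega(W)\le C\sqrt d .$$

Conditionally on $\xi$, apply Lemma 1 on $W$ to
$$\varphi(\theta)=\Big(\tfrac12\sum_{(i,j)}(\theta_i-\theta_j-1)_+^2\Big)^{1/2},$$
where the sum runs over the $J$ pairs. This function is 1-Lipschitz and has Gaussian mean at least $c\sqrt J$. So $\varphi(Aw)>0$ throughout $W$, and some pair has $(Aw)_i-(Aw)_j>1$. The constraint of (9) for that pair gives
$$0\le2\tau+\ell\tau-\ell\nu_0 .$$
Therefore $\ell\le4\tau/\nu_0$.

(b) Choose $\delta>0$ with $1-8\delta>(1+\vartheta)^{-1/2}$. All random estimates below hold with probability tending to one.

Put $\xi=Ax$. The empirical distributions of $q$ and $\xi$ both converge to $N(0,1)$ in quadratic Wasserstein distance. The two vectors have the same ordering, so $\|q-\xi\|\le\delta\sqrt m$. In particular $\langle q,\xi\rangle>0$.

For a fresh Gaussian vector $\zeta\in\mathbb R^m$, we construct a vector $\tilde\zeta$ in the polar cone of $\mathcal C$ such that
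$$\|\tilde\zeta-\zeta\|\le\delta\sqrt m,\qquad|\langle\tilde\zeta,\xi\rangle|\le2Q, \tag{10}$$
where $Q$ depends only on $\delta$. Choose $R$ and an integer $B$ so that $\mathbb P(|\xi_1|>R)$ and $B^{-1}\sum_{k\le B}1/k$ are both at most $\delta^2/8$. Put $Q=16RB/\delta^2$.

Sort the indices with $|\xi_j|\le R$ by the value of $\xi_j$, and cut them into blocks of size $B$. Discard the incomplete block and all blocks on which $\xi$ varies by more than $Q/m$. The latter contain at most $\delta^2m/8$ indices. On each retained block, let $\tilde\zeta$ be the residual of the isotonic regression of $\zeta$. Set $\tilde\zeta=0$ elsewhere.

This vector is in the polar cone and sums to zero on each block. Thus $|\langle\tilde\zeta,\xi\rangle|\le(Q/m)\|\tilde\zeta\|_1\le2Q$. The isotonic fit of $B$ standard Gaussians has mean squared norm $\sum_{k\le B}1/k$ [20]. Hence $\mathbb E_\zeta\|\tilde\zeta-\zeta\|^2\le\delta^2m/2$, and Gaussian concentration gives (10).

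Set $\ell_0=4Q/(\delta m)$ and define
$$\mathcal K=\{\theta:\ \xi+\ell_0\theta\in\mathcal C,\ \langle q,\theta\rangle=0\},\qquad \mathcal A=\{a:\ \|a\|\le1,\ \sup_{\theta\in\mathcal K}\langle a,\theta\rangle\le\delta\sqrt m\}.$$
If $\ell\ge\ell_0$, convexity gives $A\Delta\in\mathcal K$. In that case
$$\min_{\Delta\in T_*}\max_{a\in\mathcal A}\langle a,A\Delta\rangle\le\delta\sqrt m. \tag{11}$$

We exclude (11) using Gordon's comparison theorem in the following form [21]. For compact sets of $w$ and $a$, a continuous function $\psi$, and independent standard Gaussian $G,\zeta,\zeta'$,
$$\mathbb P\Big(\min_w\max_a\big[\langle a,Gw\rangle+\psi(w,a)\big]<t\Big)\le2\,\mathbb P\Big(\min_w\max_a\big[\|w\|\langle a,\zeta\rangle-\|a\|\langle\zeta',w\rangle+\psi(w,a)\big]\le t\Big).$$
Condition on $\xi$, and write $\Delta=\beta x+w$ with $w\perp x$ and $\nu=\|w\|$. We apply the comparison separately for the two signs of $\beta=\pm\sqrt{1-\nu^2}$, with $\psi=\beta\langle a,\xi\rangle$.

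In the auxiliary problem choose
$$a=\frac{\beta q+\nu\tilde\zeta}{\|\beta q+\nu\tilde\zeta\|}.$$
Uniformly over $\beta^2+\nu^2=1$, we have $\|\beta\xi+\nu\zeta\|\ge(1-\delta)\sqrt m$. The denominator is therefore at least $(1-3\delta)\sqrt m\ge\sqrt m/2$. For $\theta\in\mathcal K$, polarity and (10) give $\langle\tilde\zeta,\theta\rangle\le2Q/\ell_0=\delta m/2$. Hence $a\in\mathcal A$.

Moreover, $\langle a,\beta\xi+\nu\zeta\rangle\ge(1-5\delta)\sqrt m$, while $\langle\zeta',w\rangle\le\omega(T_*)+\delta\sqrt m$ uniformly over $T_*$. The auxiliary value is thus at least
$$(1-6\delta)\sqrt m-\omega(T_*)>2\delta\sqrt m .$$
So (11) has vanishing probability, and $\ell<\ell_0$. ∎

## 5. CONCLUSION

With Gaussian measurements, the minimax error of sparse unmixing through an unknown monotone link is given by (2), and a greedy algorithm attains it using only the ordering of the observations. The gain comes from near collisions: about $\tau m^2$ disjoint pairs of measurements lie within $\tau\le1/m$ of each other, and of order $d$ such pairs suffice to locate the signal to accuracy $O(\tau)$.

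The proofs rely on the rotation invariance of $A$, and structured sensing matrices remain open. We also leave open the sharp rate for links with no interval of strict increase, and whether a designed matrix can remove the logarithm between Theorems 3(b) and 4(a).

## 6. REFERENCES

[1] D. Tran, A. Rangamani, S. Chin, and T. D. Tran, "A greedy pursuit algorithm for separating signals from nonlinear compressive observations," in *Proc. ICASSP*, 2018.

[2] M. Soltani and C. Hegde, "Fast algorithms for demixing sparse signals from nonlinear observations," arXiv:1608.01234, 2016.

[3] Y. Plan and R. Vershynin, "The generalized Lasso with non-linear observations," *IEEE Trans. Inf. Theory*, vol. 62, 2016.

[4] R. Takbiri, "Demixing sparse signals from nonlinear observations using generalized non-convex regularization," arXiv:2607.10618, 2026.

[5] L. Jacques, J. Laska, P. Boufounos, and R. Baraniuk, "Robust 1-bit compressive sensing via binary stable embeddings of sparse vectors," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

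[6] N. Matsumoto and A. Mazumdar, "Binary iterative hard thresholding converges with optimal number of measurements for 1-bit compressed sensing," *J. ACM*, vol. 71, 2024.

[7] J. Chen and A. Maleki, "Instance optimal sparse recovery from nonlinear observations: A unified framework," arXiv:2609.02120, 2026.

[8] R. Sherman, "The limiting distribution of the maximum rank correlation estimator," *Econometrica*, vol. 61, 1993.

[9] H. Nguyen, V. Goyal, and L. Varshney, "Frame permutation quantization," *Appl. Comput. Harmon. Anal.*, vol. 31, 2011.

[10] J. Kruskal, "Analysis of factorial experiments by estimating monotone transformations of the data," *J. R. Stat. Soc. B*, vol. 27, 1965.

[11] A. Kalai and R. Sastry, "The Isotron algorithm: High-dimensional isotonic regression," in *Proc. COLT*, 2009.

[12] D. Needell and J. Tropp, "CoSaMP: Iterative signal recovery from incomplete and inaccurate samples," *Appl. Comput. Harmon. Anal.*, vol. 26, 2009.

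[13] S. Bahmani, B. Raj, and P. Boufounos, "Greedy sparsity-constrained optimization," *J. Mach. Learn. Res.*, vol. 14, 2013.

[14] Y. Plan and R. Vershynin, "One-bit compressed sensing by linear programming," *Comm. Pure Appl. Math.*, vol. 66, 2013.

[15] G. Schechtman, "Two observations regarding embedding subsets of Euclidean spaces in normed spaces," *Adv. Math.*, vol. 200, 2006.

[16] R. Vershynin, *High-Dimensional Probability*, Cambridge University Press, 2018.

[17] M. Meyer and M. Woodroofe, "On the degrees of freedom in shape-restricted regression," *Ann. Statist.*, vol. 28, 2000.

[18] D. Bakry, I. Gentil, and M. Ledoux, *Analysis and Geometry of Markov Diffusion Operators*, Springer, 2014.

[19] S. Moran, M. Snir, and U. Manber, "Applications of Ramsey's theorem to decision tree complexity," *J. ACM*, vol. 32, 1985.

[20] D. Amelunxen, M. Lotz, M. McCoy, and J. Tropp, "Living on the edge: Phase transitions in convex programs with random data," *Inf. Inference*, vol. 3, 2014.

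[21] C. Thrampoulidis, S. Oymak, and B. Hassibi, "Regularized linear regression: A precise analysis of the estimation error," in *Proc. COLT*, 2015.
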